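\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HX}{\mathcal H_X}
\newcommand{\HY}{\mathcal H_Y}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\id}{\mathrm{id}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\trans}{^{\mathsf T}}

\begin{document}

\title{On structural dimension, Sobolev smoothness, and the rank of the regression operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

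\begin{abstract}
Nonlinear sufficient dimension reduction assumes that the central $\sigma$-field is generated by members of a Hilbert space of functions. We ask how many members are needed. This number is the nonlinear counterpart of the structural dimension, and it bounds the rank of the regression operator from below. For a $d$-index model and the Sobolev space $H^s$, we prove that it equals $1$ if $s<1$, $\min(d,3)$ if $1\le s<3/2$, $\min(d,4)$ if $s=3/2$, and $d$ if $s>3/2$. In particular, a cube of any dimension has an almost everywhere injective $H^1$ map into $\R^3$ and an almost everywhere injective $H^{3/2}$ map into $\R^4$. The upper bounds come from a criterion that applies to general Hilbert spaces and $\sigma$-fields. It shows that three functions suffice for every $\sigma$-field generated by members of $H^s$ with $s<3/2$, and that three Malliavin differentiable random variables can determine an entire Gaussian sequence.
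\end{abstract}

\section{Introduction}

In this paper we determine how many functions of a given smoothness it takes to generate a central $\sigma$-field. In linear sufficient dimension reduction, a response $Y$ depends on a predictor $X\in\R^p$ through $\beta\trans X$, and the smallest possible rank $d$ of $\beta$ is called the structural dimension (Li, 1991; Li, 2018). The nonlinear theory of Lee, Li and Chiaromonte (2013) replaces $\beta\trans X$ by a sub-$\sigma$-field of $\sigma(X)$. Such a $\sigma$-field has no dimension of its own since, up to null sets, one measurable function always generates it. To recover a dimension, one requires the generators to lie in a function space, such as a reproducing kernel Hilbert space (RKHS); see Li and Song (2017).

Li, Jones and Artemiou (2025) extended this framework in two directions. They allow any Hilbert space $\HX$ that is continuously embedded in $L_2(P_X)$, so that Sobolev spaces $H^s$ of every order $s>0$ are admitted. They also let the central $\sigma$-field be generated by an arbitrary set $\mathcal A\subseteq\HX$. It is then natural to ask how small $\mathcal A$ can be, and how much smoothness is needed for its smallest size to agree with $d$ in a linear model. We have not found this question in the literature. For $\HX=H^s$, the smallest number of generators of $\sigma(\beta\trans X)$ turns out to be
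\begin{align}\label{eq:main}
m(s,d)=\begin{cases}
1, & 0<s<1,\\
\min(d,3), & 1\le s<3/2,\\
\min(d,4), & s=3/2,\\
d, & s>3/2.
\end{cases}
\end{align}
The thresholds do not depend on $p$. For large $d$, the value $2$ never occurs, and the value $4$ occurs at a single order of smoothness.

When $d=p$, the problem is to find the smallest $m$ for which some $H^s$ map from a cube into $\R^m$ is injective outside a null set. Two lines of work are close to this. Alberti et al.\ (2019) and Bara\'nski, Gutman and \'Spiewak (2020) showed that a generic linear map into $\R^m$ is almost surely injective when $m$ exceeds the dimension of the underlying measure. We use their argument in Lemma \ref{lem:projection}; here it gives the bound $p+1$. Alberti et al.\ also exhibited special rectifiable sets that can be compressed below their dimension. In the second line, Hencl (2011), Liu and Mal\'y (2016), and Faraco, Mora-Corral and Oliva (2018) constructed first-order Sobolev homeomorphisms whose derivatives have low rank almost everywhere. The last of these papers shows that its integrability exponent is sharp, and Park and Schikorra (2024) give obstructions for the distributional rank. Those homeomorphisms have targets of the same dimension as their domains. Our maps lower the dimension of the target itself, and have more than one derivative. The first case of (\ref{eq:main}) is elementary, and is akin to the construction of the inner functions of Kolmogorov (1957). The substance of the result is in the other three.

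Section \ref{sec:dimension} defines the structural dimension, relates it to the regression operator, and shows how $\epsilon$-measurability can be used to merge generators. Section \ref{sec:cavitation} contains the geometric construction behind the numbers $3$ and $4$. In Section \ref{sec:bounds} we prove upper bounds in a general Hilbert space, prove the matching lower bounds, and deduce (\ref{eq:main}) and two further examples. Section \ref{sec:conclusion} reviews the argument and lists two open questions.

\section{Structural dimension}\label{sec:dimension}

\subsection{Definition}

Let $X$ be a random element of a measurable space $\Omega_X$, with distribution $P_X$. We identify functions that agree almost surely, and we compare $\sigma$-fields up to null sets. For a set $\mathcal A$ of functions on $\Omega_X$, we write $\sigma(\mathcal A)$ for the $\sigma$-field generated by the variables $f(X)$, $f\in\mathcal A$. The following condition, taken from Li, Jones and Artemiou (2025), is in force throughout.

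\begin{assumption}\label{as:embed}
The real Hilbert space $\HX$ is contained in $L_2(P_X)$, and the inclusion is continuous.
\end{assumption}

\begin{definition}
Let $\G$ be a $\sigma$-field generated by some subset of $\HX$. Its structural dimension $\dim(\G;\HX)$ is the least cardinality of a set $\mathcal A\subseteq\HX$ with $\sigma(\mathcal A)=\G$.
\end{definition}

\subsection{Relation with the regression operator}

For a response $Y$, the central $\sigma$-field $\G_{Y|X}$ is the smallest sub-$\sigma$-field of $\sigma(X)$ given which $X$ and $Y$ are independent. Let $\HY$ be a Hilbert space continuously embedded in $L_2(P_Y)$. The covariance operators are defined by
\[
\langle f,\Sigma_{XX}f'\rangle_{\HX}=\cov[f(X),f'(X)],\qquad
\langle f,\Sigma_{XY}g\rangle_{\HX}=\cov[f(X),g(Y)].
\]
If $\ran(\Sigma_{XY})\subseteq\ran(\Sigma_{XX})$, the regression operator $R_{XY}:\HY\to\HX$ is defined. It sends $g$ to the solution $f$ of $\Sigma_{XX}f=\Sigma_{XY}g$ that is orthogonal to $\ker(\Sigma_{XX})$. The next proposition rests on the familiar identification of $R_{XY}$ with a conditional expectation (Fukumizu, Bach and Jordan, 2004).

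\begin{proposition}\label{prop:rank}
Suppose $\HX$ is dense in $L_2(P_X)$ modulo constants.
\begin{enumerate}
\item If $\HY$ is dense in $L_2(P_Y)$ modulo constants and $R_{XY}$ is defined, then $\rank(R_{XY})\ge\dim(\G_{Y|X};\HX)$.
\item If $\G$ is generated by $m$ bounded members of $\HX$, there is a response $Y$ with $m+1$ values such that $\G_{Y|X}=\G$ and, with $\HY=L_2(P_Y)$, the operator $R_{XY}$ is defined and has rank at most $m$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. The variables $X$ and $Y$ are independent given $\G\subseteq\sigma(X)$ exactly when $E[g(Y)|X]$ is $\G$-measurable for every $g\in L_2(P_Y)$. By density, $\G_{Y|X}$ is therefore generated by these conditional expectations with $g\in\HY$. For such $g$, the variable $(R_{XY}g)(X)-E[g(Y)|X]$ is uncorrelated with every member of $\HX$, so it is constant. Hence a basis of $\ran(R_{XY})$ generates $\G_{Y|X}$.

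2. Let $F_1,\ldots,F_m$ be the generators. For small $c>0$, define $Y\in\{0,\ldots,m\}$ by $P(Y=j|X)=(m+1)^{-1}+cF_j(X)$ for $j\ge1$. Up to an additive constant, $E[g(Y)|X]$ equals $f_g(X)$, where $f_g=c\sum_j[g(j)-g(0)]F_j$. Thus $\G_{Y|X}=\G$ and $\Sigma_{XY}g=\Sigma_{XX}f_g$, which gives the assertion.
\end{proof}

\subsection{Merging generators through $\epsilon$-measurability}

Following Li, Jones and Artemiou (2025), we call $g$ \emph{$\epsilon$-measurable} with respect to $\G$ if $E[\var(g|\G)]<\epsilon$. For us the value of this notion is that it survives small changes in the generators of $\G$. The next two lemmas hold on any probability space.

\begin{lemma}\label{lem:limit}
Let $g_1,g_2,\ldots\in L_2$. Let $\mathcal O_N$ be the set of $F\in(L_2)^m$ such that $g_1,\ldots,g_N$ are $(1/N)$-measurable with respect to $\sigma(F)$. Then $\mathcal O_N$ is open. If maps $F_N\in\mathcal O_N$ can be chosen successively, each as close to its predecessor as we wish, then they can be chosen to converge to a map $F$ for which every $g_j$ is $\sigma(F)$-measurable.
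\end{lemma}

\begin{proof}
We have $E[\var(g|F)]=\inf_\varphi E[(g-\varphi(F))^2]$, the infimum being over bounded Lipschitz functions $\varphi$. An infimum of continuous functions of $F$ is upper semicontinuous, so $\mathcal O_N$ is open. Let $\mathcal O_N$ contain the closed ball of radius $r_N>0$ about $F_N$, and require $\|F_{N+1}-F_N\|\le2^{-N}\min_{j\le N}r_j$. Then the limit lies in every $\mathcal O_N$, so $E[\var(g_j|F)]=0$ for all $j$.
\end{proof}

We call a random vector \emph{$k$-thin} if it lies almost surely in a fixed countable union of Lipschitz images of compact subsets of $\R^k$. Thus $0$-thin means discrete. The following is a variant of the embedding theorems of Alberti et al.\ (2019) and Bara\'nski, Gutman and \'Spiewak (2020).

\begin{lemma}\label{lem:projection}
Let $F$ and $h$ be random vectors in $\R^m$ and $\R^q$. If $(F,h)$ is $k$-thin and $k<m$, then $\sigma(F+Ah)=\sigma(F,h)$ for almost every $m\times q$ matrix $A$.
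\end{lemma}

\begin{proof}
Let $M$ be the union that carries $(F,h)$. Call $A$ bad for $(y,z)\in M$ if $y+Az=y'+Az'$ for some other point $(y',z')\in M$. In that case $z'_j\ne z_j$ for some $j$, and the columns of $A$ satisfy
\[
a_j=\frac{y-y'+\sum_{i\ne j}(z_i-z_i')a_i}{z_j'-z_j}.
\]
Fix $(y,z)$ and the columns other than $a_j$. The right-hand side ranges over a locally Lipschitz image of a subset of $M$, which is null in $\R^m$ because $k<m$. So the matrices that are bad for a given point form a null set.

The set of bad pairs $(A,(y,z))$ is $\sigma$-compact, and Fubini's theorem applies. For almost every $A$, the map $(y,z)\mapsto y+Az$ is therefore injective on a Borel set carrying the law of $(F,h)$. Its inverse is Borel by the Lusin--Souslin theorem.
\end{proof}

\begin{corollary}\label{cor:thin}
Suppose $g_1,g_2,\ldots\in\HX$ generate $\G$, and $(g_1,\ldots,g_N)$ is $k$-thin for every $N$. Then $k+1$ members of $\HX$ generate $\G$. They can be taken bounded if each $g_j$ is bounded.
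\end{corollary}

\begin{proof}
Put $F_0=0$ and $F_N=F_{N-1}+a_Ng_N$, with $a_N\in\R^{k+1}$. By Lemma \ref{lem:projection} and induction, there are arbitrarily small $a_N$ for which $\sigma(F_N)=\sigma(g_1,\ldots,g_N)$. Choose them so that Lemma \ref{lem:limit} applies and $F_N$ converges in $\HX^{k+1}$, and also uniformly in the bounded case. The limit is $\G$-measurable and generates $\G$.
\end{proof}

\section{Cavitations and flat maps}\label{sec:cavitation}

A map into $\R^m$ that locally depends on only $m-1$ coordinates leaves room in its target for more information. In this section we show that information can be added, at an arbitrarily small cost in norm, in such a way that the new map again depends locally on only $m-1$ coordinates.

\subsection{Background and notation}

Throughout the section, $k=m-1$ and
\begin{align}\label{eq:mt}
\text{either}\quad m=3,\ 1<t<3/2,\qquad\text{or}\quad m=4,\ t=3/2.
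\end{align}
In both cases $2t<m$. We write points of $\R^m$ as $z=(u,v)\in\R^k\times\R$, and put $\Pi(z)=u$ and $I=[0,1]^k$.

For vector-valued $Z,Z'\in H^t(\R^m)$, let
\[
[Z,Z']=\int|\xi|^{2t}\,\widehat Z(\xi)\cdot\overline{\widehat{Z'}(\xi)}\,d\xi,\qquad [Z]^2=[Z,Z].
\]
The norm of $H^t$ is equivalent to $\|Z\|_{L_2}+[Z]$. A change of variables gives
\begin{align}\label{eq:scale}
[\lambda^{-1}Z(\lambda\,\cdot)]^2=\lambda^{2t-2-m}[Z]^2 .
\end{align}
Away from the origin, the Fourier transform of $|\xi|^{2t}$ is a multiple of $|z|^{-m-2t}$. Hence, if $Z$ and $Z'$ have compact supports at distance $r>0$,
\begin{align}\label{eq:cross}
|[Z,Z']|\le Cr^{-m-2t}\|Z\|_{L_1}\|Z'\|_{L_1}.
\end{align}

Let $\T=\R/\Z$. On $\T^N$ we use $\|\Psi\|^2_{H^t}=\sum_\nu(1+|\nu|^2)^t|\widehat\Psi(\nu)|^2$, and we give $\B_N=H^t(\T^N)\cap L_\infty(\T^N)$ the sum of the two norms. We use three standard facts (Runst and Sickel, 1996). The space $\B_N$ is a Banach algebra. Composition with a smooth function of several variables sends bounded sets of tuples in $\B_N$ to bounded sets in $\B_N$. Smooth changes of coordinates act boundedly on $H^t$ functions supported in a fixed compact set.

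\subsection{Cavitations of small norm}

The name in the next definition, and the radial example used below, come from nonlinear elasticity (Ball, 1982).

\begin{definition}
A cavitation is a smooth diffeomorphism $\rho:\R^m\setminus S\to\R^m\setminus K$, with $S$ finite and $K$ compact, such that $\rho-\id$ belongs to $H^t$ and vanishes outside a bounded set. Its shadow is the image under $\Pi$ of the interior of $K$.
\end{definition}

We say that $\rho$ is supported in a compact set if that set contains $S$ and $\rho$ is the identity outside it. By injectivity, such a set contains $K$ and is mapped into itself. It follows that $\rho-\id$ is bounded, and that finitely many cavitations with disjoint supports combine into a single cavitation.

\begin{lemma}\label{lem:cavitation}
For every $\delta>0$ there is a cavitation $\rho$, supported in a compact subset of $(-\delta,1+\delta)^k\times(-\delta,\delta)$, whose shadow contains $I$ and which satisfies
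\[
\|\rho-\id\|_{H^t}+\|\rho-\id\|_{L_\infty}<\delta .
\]
\end{lemma}

\begin{proof}
Let $c$ be the infimum of $[\rho-\id]^2$ over all cavitations whose shadow contains $I$.

\emph{Step 1: $c$ is finite.} Let $b\ge0$ be smooth and compactly supported on $[0,\infty)$, with $b=2$ near $0$ and $b'>-1$. Then $\rho(z)=z+b(|z|)z/|z|$ is a diffeomorphism of $\R^m\setminus\{0\}$ onto $\{|z|>2\}$. The displacement is smooth away from $0$ and homogeneous of degree zero near $0$, so its Fourier transform is $O(|\xi|^{-m})$. It lies in $H^t$ because $2t<m$. The shadow contains $I$ because $\sqrt k<2$.

\emph{Step 2: tiling.} Let $\id+Z$ be any cavitation whose shadow contains $I$, supported in $\{|z|\le L\}$. Fix an integer $M>4L$. Number the residue classes of $\Z^k$ modulo $M$ from $1$ to $M^k$, and let $\ell(j)$ be the number of the class of $j$. The points $z_j=(j,M\ell(j))$ are at mutual distance at least $M$. For $n\ge1$ put
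\[
Z_n(z)=\frac1n\sum_{j\in\{0,\ldots,n-1\}^k}Z(nz-z_j).
\]
The summands are supported in disjoint balls, so $\rho_n=\id+Z_n$ is a cavitation. Its shadow contains the cubes $(j+I)/n$, and hence contains $I$. For fixed $Z$ and $M$, it is supported within distance $O(1/n)$ of $I\times\{0\}$, and $\|Z_n\|_{L_\infty}=O(1/n)$. In particular $Z_n\to0$ in $L_2$.

By the separation of the centres, $\sum_{j\ne i}|z_i-z_j|^{-m-2t}\le CM^{-m-2t}$ for each $i$. There are $n^{m-1}$ summands, so (\ref{eq:scale}) and (\ref{eq:cross}) give
\begin{align}\label{eq:tile}
[Z_n]^2\le n^{2t-3}\big([Z]^2+C\|Z\|_{L_1}^2M^{-m-2t}\big).
\end{align}
If $t<3/2$, this tends to zero as $n\to\infty$, and the lemma follows. If $t=3/2$, then for any $\eta>0$ we can choose first $Z$ and then $M$ so that $[Z_n]^2\le c+\eta$ for all $n$. It remains to prove that $c=0$ in this case.

\emph{Step 3: $t=3/2$ and $m=4$.} Fix a smooth, compactly supported $V:\R^4\to\R^4$ with $V(z)=z$ on a neighbourhood of $I\times\{0\}$. For small $\tau>0$, the map $\id+\tau V$ is a diffeomorphism of $\R^4$. For large $n$, the cavitation $\rho_n$ is supported where $V(z)=z$, and so
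\[
(\id+\tau V)\circ\rho_n=\id+\tau V+(1+\tau)Z_n .
\]
This is a cavitation whose shadow contains $(1+\tau)I$. Conjugating it by the dilation $z\mapsto(1+\tau)z$ gives a cavitation whose shadow contains $I$. By (\ref{eq:scale}),
\[
c\le(1+\tau)^{-3}\,[\tau V+(1+\tau)Z_n]^2 .
\]
Since $V$ is smooth and $Z_n\to0$ in $L_2$, we have $[V,Z_n]\to0$. Letting $n\to\infty$ and then $\eta\to0$, we obtain
\[
c\le\tau^2[V]^2+\frac{c}{1+\tau}.
\]
As $c$ is finite, this says $c\le\tau(1+\tau)[V]^2$. Letting $\tau\to0$ gives $c=0$.
\end{proof}

\subsection{Perturbation of flat maps}

\begin{definition}
Let $N\ge m$. A map from $\T^N$ to a Euclidean space is flat if almost every point has a neighbourhood on which the map has the form $\Theta\circ U$, where $U$ is a smooth submersion into $\R^k$ and $\Theta$ is smooth.
\end{definition}

A flat map is $k$-thin under Lebesgue measure. It remains flat when composed with a linear map, or when regarded as a function on $\T^{N+1}$. We regard the coordinates $y_1,\ldots,y_N$ of $\T^N$ as functions with values in $[0,1)$.

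\begin{lemma}\label{lem:flat}
Let $\Phi\in\B_N^m$ be flat and let $\epsilon>0$. There is a flat $\Phi'\in\B_N^m$ such that $\|\Phi'-\Phi\|_{\B_N}<\epsilon$ and $y_1,\ldots,y_N$ are $\epsilon$-measurable with respect to $\sigma(\Phi')$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $\eta^2+2\eta<\epsilon$. Almost every point of $(0,1)^N$ lies in a smooth chart $(u,w)\in\R^k\times\R^{N-k}$ in which $\Phi=\Theta(u)$. By a cell we mean a compact subset of $(0,1)^N$ that equals $I\times\{|w|\le1\}$ in such a chart. Up to a null set, $(0,1)^N$ is a countable disjoint union of open cubes, each contained in a chart. Charts may be translated and dilated, so Vitali's covering theorem, applied in each chart, yields disjoint cells $\Delta_1,\ldots,\Delta_q$ of diameter less than $\eta$ and total measure greater than $1-\eta$. Fix $\delta_0\in(0,1/4)$ so that the enlarged cells
\[
\Delta_i^+=[-2\delta_0,1+2\delta_0]^k\times\{|w|\le1+2\delta_0\}
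\]
lie in their charts, are disjoint, and have diameter less than $\eta$.

For $0<\delta\le\delta_0$, take $\rho:\R^m\setminus S\to\R^m\setminus K$ from Lemma \ref{lem:cavitation}. By compactness of $I$, there are finitely many smooth functions $\psi_l\ge0$ on $\R^k$ and numbers $a_l<b_l$ such that $\sum_l\psi_l>0$ on $I$ and $\operatorname{supp}(\psi_l)\times[a_l,b_l]\subseteq K$. Let $\chi_l\ge0$ be smooth, equal to $1$ on $(-\infty,a_l]$ and to $0$ on $[b_l,\infty)$. Put
\[
\Lambda(u,v)=\sum_l\psi_l(u)\chi_l(v).
\]
Then $\partial_v\Lambda=0$ outside $K$. Also $\Lambda>0$ on $I\times(-\infty,-\delta]$, and $\Lambda=0$ outside $(-\delta,1+\delta)^k\times(-\infty,\delta)$. On $\Delta_i^+$, using its chart and its function $\Theta$, define
\[
U=\Pi\rho(u,|w|-1),\qquad \Phi^*=\Theta(U),\qquad h_i=\Lambda(\rho(u,|w|-1)).
\]
Near the boundary of $\Delta_i^+$ we have $\Phi^*=\Phi$ and $h_i=0$. Extend $h_i$ by zero, put $\Phi^*=\Phi$ outside the enlarged cells, and let $h=(h_1,\ldots,h_q)$. We verify three properties.

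First, $(\Phi^*,h)$ is flat. Outside a closed null subset of $\Delta_i^+$, the map $(u,w)\mapsto\rho(u,|w|-1)$ is a submersion into the open set $\R^m\setminus K$. On that set $\Lambda$ is locally a function of its first $k$ arguments. Hence $\Phi^*$ and $h_i$ are locally smooth functions of the submersion $U$, while the other components of $h$ vanish. Outside the enlarged cells, $(\Phi^*,h)=(\Phi,0)$.

Second, $h\in\B_N^q$ and $\|\Phi^*-\Phi\|_{\B_N}\le C\delta$, with $C$ independent of $\delta$. Indeed, $(\rho-\id)(u,|w|-1)$ is supported in a fixed compact part of the chart, away from $w=0$. In polar coordinates for $w$ it does not depend on the angle, so its $\B_N$ norm is $O(\delta)$. The same is then true of $W=U-u$. The estimate follows from
\[
\Phi^*-\Phi=\Big(\int_0^1D\Theta(u+rW)\,dr\Big)W
\]
and the product and composition properties of $\B_N$. The composition property also gives $h_i\in\B_N$; note that near $w=0$ the function $h_i$ is simply $\sum_l\psi_l(u)$.

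Third, for small $\delta$ each $y_j$ is $\epsilon$-measurable with respect to $\sigma(h)$. The set $\{h_i>0\}$ lies in $\Delta_i^+$ and contains $I\times\{|w|\le1-\delta\}$. For small $\delta$, these disjoint sets have total measure greater than $1-2\eta$, and each has diameter less than $\eta$. Hence $E[\var(y_j|h)]\le\eta^2+2\eta<\epsilon$.

Fix $\delta$ so small that the third property holds and $C\delta<\epsilon/2$. By Lemma \ref{lem:projection}, there are arbitrarily small matrices $A$ for which $\Phi'=\Phi^*+Ah$ generates $\sigma(\Phi^*,h)$. For sufficiently small such $A$, the map $\Phi'$ has all the required properties.
\end{proof}

\section{Upper and lower bounds for the structural dimension}\label{sec:bounds}

We now prove the main results, beginning with upper bounds that need only Assumption \ref{as:embed} and a growth condition.

\subsection{Upper bounds in a general Hilbert space}

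Let $\theta_1,\theta_2,\ldots$ be measurable maps from $\Omega_X$ to $\T$. For $\nu\in\Z^N$ put
\[
e_\nu=\exp\{2\pi i(\nu_1\theta_1+\cdots+\nu_N\theta_N)\}.
\]
Let $\|\cdot\|$ be the norm in the complexification of $\HX$, taken to be infinite for functions outside that space. To compose a singular function on the torus with the $\theta_j$, we translate it at random. Averaging over translations for this purpose goes back to Federer and Fleming (1960) and Hardt and Lin (1987). In a Hilbert space it reduces to Parseval's identity.

\begin{lemma}\label{lem:shift}
Let $\theta=(\theta_1,\ldots,\theta_N)$, and suppose $\|e_\nu\|<\infty$ for all $\nu\in\Z^N$. Let $\Psi$ be a bounded real Borel function on $\T^N$ with $\sum_\nu|\widehat\Psi(\nu)|^2\|e_\nu\|^2<\infty$. Then $\Psi(\theta+a)\in\HX$ for almost every $a\in\T^N$, and
\[
\int_{\T^N}\|\Psi(\theta+a)\|^2\,da=\sum_\nu|\widehat\Psi(\nu)|^2\|e_\nu\|^2 .
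\]
\end{lemma}

\begin{proof}
Consider the series $\sum_\nu\widehat\Psi(\nu)e^{2\pi i\nu\cdot a}e_\nu$ in the space of square-integrable functions of $a$ with values in the complexification of $\HX$. Its terms are orthogonal, so it converges and its sum has the stated norm. By Assumption \ref{as:embed}, it converges to the same limit in $L_2(da\times P_X)$. Under this product measure $\theta(x)+a$ is uniform on $\T^N$, so the limit is $\Psi(\theta(x)+a)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose Assumption \ref{as:embed} holds and $\G=\sigma(\theta_1,\theta_2,\ldots)$. Then $\G$ is generated by $m$ bounded members of $\HX$ in each of the following cases:
\begin{enumerate}
\item $m=1$, if for each $j$ the norm $\|\exp(2\pi i\ell\theta_j)\|$ is finite for all $\ell\in\Z$ and is $o(|\ell|)$ as $|\ell|\to\infty$;
\item $m=3$, if there are $t<3/2$ and constants $C_N$ such that
\begin{align}\label{eq:growth}
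\|e_\nu\|\le C_N(1+|\nu|^2)^{t/2}\quad\text{for all $N$ and all $\nu\in\Z^N$};
\end{align}
\item $m=4$, if (\ref{eq:growth}) holds with $t=3/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Fix $j$, and for functions on $\T$ put $\|\varphi\|_*^2=\sum_\ell|\widehat\varphi(\ell)|^2\|\exp(2\pi i\ell\theta_j)\|^2$. By hypothesis, for each $\eta>0$ there is $C_\eta$ with
\begin{align}\label{eq:compact}
\|\varphi\|_*\le\eta\|\varphi'\|_{L_2}+C_\eta\|\varphi\|_{L_2}.
\end{align}
Let $\varphi$ be continuous and piecewise linear. Cut each piece of nonzero slope into $M$ equal intervals. On each interval, replace $\varphi$ by the continuous function with the same end values that is constant on the first half and linear on the second. This halves the measure of the set where the slope is nonzero. The change is uniformly $O(1/M)$ and its derivative is bounded independently of $M$, so by (\ref{eq:compact}) it tends to zero in $\|\cdot\|_*$.

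Repeat this operation with changes that are summable both in $\|\cdot\|_*$ and uniformly. The limit is continuous, has finite norm $\|\cdot\|_*$, and takes countably many values outside a null set. It agrees with $\varphi$ on the intervals where $\varphi$ was constant. For every pair of disjoint closed arcs with rational endpoints, apply this to a function equal to $0$ on one arc and $1$ on the other. We obtain a sequence $\varphi_l$ that separates the points of $\T$.

By Lemma \ref{lem:shift} and Fubini's theorem, there is an $a\in\T$ for which all the functions $\varphi_l(\theta_j+a)$ belong to $\HX$ and have discrete distributions. They are bounded and together generate $\sigma(\theta_j)$. Collect them over all $j$ and apply Corollary \ref{cor:thin} with $k=0$.

2 and 3. We may assume $t>1$ and $C_N\ge1$, so that (\ref{eq:mt}) holds. Give $\T^{\mathbb N}$ its Haar probability measure, and regard functions on $\T^N$ as functions of its first $N$ coordinates. Put $\Phi_{m-1}=0$. For $N\ge m$, Lemma \ref{lem:flat} provides a flat $\Phi_N\in\B_N^m$ such that $y_1,\ldots,y_N$ are $(1/N)$-measurable with respect to $\sigma(\Phi_N)$ and
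\[
\|\Phi_N-\Phi_{N-1}\|_{\B_N}\le2^{-N}/C_N .
\]
We also take these increments as small as Lemma \ref{lem:limit} requires. Then $\Phi_N$ converges in $L_\infty$ to a bounded Borel map $\Phi:\T^{\mathbb N}\to\R^m$, and every coordinate is $\sigma(\Phi)$-measurable. So there is a Borel map $\Gamma$ with $\Gamma(\Phi(y))=y$ for almost every $y$.

Let $\theta=(\theta_1,\theta_2,\ldots)$. By Lemma \ref{lem:shift} and (\ref{eq:growth}),
\[
\int_{\T^{\mathbb N}}\|(\Phi_N-\Phi_{N-1})(\theta+a)\|^2\,da\le4^{-N}.
\]
Hence $\Phi_N(\theta+a)$ converges in $\HX^m$ for almost every $a$. Since $\theta(x)+a$ has the Haar distribution under $da\times P_X$, for almost every $a$ we also have
\[
\Phi_N(\theta+a)\to\Phi(\theta+a)\quad\text{and}\quad\Gamma(\Phi(\theta+a))=\theta+a\qquad P_X\text{-almost surely}.
\]
For any $a$ with these properties, $\Phi(\theta+a)$ is a bounded member of $\HX^m$ that generates $\G$.
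\end{proof}

\subsection{Lower bounds}

Call a Borel map $F$ \emph{essentially injective} on an open set $O\subseteq\R^n$ if it is injective on a Borel subset of full measure. Equivalently, $x=\Gamma(F(x))$ almost everywhere in $O$ for some Borel map $\Gamma$.

We use two classical results (Evans and Gariepy, 1992, Chapter 6). The first is that a $W^{1,2}$ map agrees, together with its derivative, with a $C^1$ map outside a set of arbitrarily small measure. The second is the following case of Whitney's extension theorem. Let $G\subseteq\R^n$ be closed, let $\alpha>0$, and let $P_x$, $x\in G$, be affine maps with
\begin{align}\label{eq:whitney}
|P_x(y)-P_y(y)|+|x-y|\,|DP_x-DP_y|\le C|x-y|^{1+\alpha}\qquad(x,y\in G).
\end{align}
Then some $C^1$ map on $\R^n$ has first-order Taylor polynomial $P_x$ at every $x\in G$.

\begin{theorem}\label{thm:lower}
Let $s\ge1$ and $m<n$. If $F\in H^s(\R^n)^m$ is essentially injective on a nonempty open set $O$, then $m>2s$ and $s\le3/2$. Moreover, no Lipschitz map from $O$ to $\R^m$ is essentially injective.
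\end{theorem}

\begin{proof}
Let $k$ be the largest rank that $DF$ takes on a subset of $O$ of positive measure. Then $1\le k\le m<n$. Choose a $k\times k$ minor that is nonzero on such a subset, and restrict $F$ to a plane parallel to the $k$ coordinate directions of this minor and one further coordinate direction. The restriction of an $H^s$ function to almost every such plane lies in $H^s$. By Fubini's theorem, we may therefore assume that $n=k+1$, that $F$ is essentially injective with $\rank DF\le k$ almost everywhere in $O$, and that $F'=(F_1,\ldots,F_k)$ has rank $k$ on a subset of $O$ of positive measure. The inequality $m<n$ is no longer assumed or used.

\emph{Step 1: $m\ge k+1$.} Otherwise $F=F'$. On some subset of $O$ of positive measure, $F$ is then injective and agrees with a $C^1$ map that has rank $k$ there. Near a density point, a $C^1$ change of coordinates turns that map into the projection $\R^{k+1}\to\R^k$. By Fubini's theorem, this projection is not injective on any set of positive measure.

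\emph{Step 2: $k+1>2s$.} Otherwise $s\ge n/2$, and the Sobolev embedding gives $F\in W^{1,n}$. For $\varphi\in C_c^\infty(\R^m)$ and $\zeta\in C_c^\infty(O)$,
\[
\int\varphi(F)\det D(\zeta,F')\,dx=-\int\zeta\,\det D(\varphi(F),F')\,dx=0 .
\]
The first equality is integration by parts, which extends from smooth maps to $W^{1,n}$ by approximation. The second holds because $\rank DF\le k$. Thus $F$ pushes the finite signed measure $\det D(\zeta,F')\,dx$ forward to zero. By essential injectivity, that measure is itself zero. Taking $\zeta$ locally equal to each coordinate function, we find that all $k\times k$ minors of $DF'$ vanish almost everywhere in $O$, a contradiction.

These two steps give $m>2s$. For a Lipschitz map, the initial reduction and the argument of Step 2 apply for every $k$, which proves the last assertion of the theorem.

\emph{Step 3: $s\le3/2$.} Suppose not. We may assume $s=3/2+\alpha$ with $0<\alpha<1/2$. We shall show that $F$ agrees almost everywhere with a $C^1$ map outside a set so small that many level curves miss it. This is a local form of the capacitary Lusin theorems; see Swanson (2002). Since $DF\in H^{s-1}$, the function
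\[
\omega(x)=\int\frac{|DF(x)-DF(y)|^2}{|x-y|^{n+2s-2}}\,dy
\]
is integrable. Write $\avg_B$ for the mean over a ball $B$. If $B$ has radius $r$, then
\begin{align}\label{eq:osc}
\avg_B|DF-\avg_BDF|^2\le Cr^{2\alpha-k}\int_B\omega .
\end{align}

Choose a Lebesgue point $x_0\in O$ of $DF$ at which $DF'$ has rank $k$ and the maximal function of $\omega$ is finite. Then, for some $M>0$,
\[
\int_{B(x_0,r)}\omega\le M\min(r^{k+1},r^k)\quad\text{for all }r>0 .
\]
Define the closed set
\[
G=\Big\{x:\int_{B(x,r)}\omega\le2^kMr^k\ \text{ for all }r>0\Big\},
\]
which contains $x_0$. If $x\in B(x_0,R)$ and $r\ge R$, then $B(x,r)\subseteq B(x_0,2r)$. So at such $x$ the inequality defining $G$ can fail only for $r<R$. By the Vitali covering lemma, $B(x_0,R)\setminus G$ is covered by balls of radii $5r_i$ with
\begin{align}\label{eq:content}
\sum_ir_i^k\le\frac1{2^kM}\int_{B(x_0,2R)}\omega\le2R^{k+1}.
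\end{align}

Let $x\in G$. Summing the square roots of (\ref{eq:osc}) over dyadic radii shows that $A_x=\lim_{r\to0}\avg_{B(x,r)}DF$ exists, and that $\avg_{B(x,r)}|DF-A_x|\le Cr^\alpha$. Apply the Poincar\'e inequality to $y\mapsto F(y)-A_x(y-x)$ and sum over dyadic radii again. We obtain an affine map $P_x$ with derivative $A_x$ such that
\[
\avg_{B(x,r)}|F-P_x|\le Cr^{1+\alpha}\quad\text{for all }r>0 .
\]
For $x,y\in G$ and $r=|x-y|$, it follows that $\avg_{B(x,r)}|P_x-P_y|\le Cr^{1+\alpha}$. Since $P_x-P_y$ is affine, this implies (\ref{eq:whitney}). Hence there is a $C^1$ map $\widetilde F$ with $\widetilde F=F$ and $D\widetilde F=DF$ almost everywhere on $G$, and with $D\widetilde F(x_0)=DF(x_0)$.

Take $C^1$ coordinates $(u,v)\in\R^k\times\R$ centred at $x_0$, where $u$ consists of the first $k$ components of $\widetilde F-\widetilde F(x_0)$. For some $c>0$ and all small $R$, the cylinder $\{|u|<cR,\ |v|<cR\}$ lies in $B(x_0,R)\subseteq O$. Since $u$ is Lipschitz near $x_0$, (\ref{eq:content}) shows that $u(B(x_0,R)\setminus G)$ has $k$-dimensional measure $O(R^{k+1})$. The base of the cylinder has measure proportional to $R^k$. So for small $R$ there is a set $T$ of positive measure such that $T\times(-cR,cR)\subseteq G\cap O$.

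Almost everywhere on this product, $D\widetilde F$ has rank at most $k$, which in our coordinates means $\partial_v\widetilde F=0$. Thus $\widetilde F$ is constant on $\{u\}\times(-cR,cR)$ for almost every $u\in T$. As $F=\widetilde F$ almost everywhere on the product, Fubini's theorem contradicts essential injectivity.
\end{proof}

\subsection{The structural dimension in Sobolev spaces}

\begin{assumption}\label{as:density}
The predictor $X$ takes values in $Q=(0,1)^p$ and has a bounded density that is positive almost everywhere on $Q$.
\end{assumption}

For $s>0$, let $H^s(Q)$ be the space of restrictions to $Q$ of members of $H^s(\R^p)$. Under Assumption \ref{as:density}, it is dense and compactly embedded in $L_2(P_X)$.

We need three published facts. For $0<s<3/2$, the map $f\mapsto|f|$ preserves $H^s(\R^p)$ (Bourdaud and Meyer, 1991). For $s\ge1$, a bounded $f\in H^s(\R^p)$ has $\nabla f\in L_{2s}$ (Brezis and Mironescu, 2001). For $1\le s<2$ and real $g\in H^s(\R^p)$,
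\begin{align}\label{eq:composition}
\|e^{ig}-1\|_{H^s}\le C\big(\|g\|_{H^s}+\|\nabla g\|_{L_{2s}}^s\big).
\end{align}
This is the chain rule when $s=1$, and a case of the composition estimate of Maz'ya and Shaposhnikova (2002) otherwise.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{as:density} holds and $\HX=H^s(Q)$.
\begin{enumerate}
\item Let $\G$ be generated by an arbitrary set $\mathcal A\subseteq\HX$. Then $\dim(\G;\HX)\le p+1$. Moreover, $\G$ is generated by one bounded member of $\HX$ if $s<1$, by three if $1\le s<3/2$, and by four if $s=3/2$ and each member of $\mathcal A$ is bounded.
\item Let $\beta$ be a $p\times d$ matrix of rank $d\ge1$. Then, with $m(s,d)$ as in (\ref{eq:main}),
\[
\dim(\sigma(\beta\trans X);\HX)=m(s,d).
\]
\item Among all pairs $(Y,\HY)$ for which $\G_{Y|X}=\sigma(\beta\trans X)$, $\HY$ is dense in $L_2(P_Y)$ modulo constants, and $R_{XY}$ is defined, the least rank of $R_{XY}$ is $m(s,d)$.
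\end{enumerate}
\end{theorem}

\begin{proof}
1. Since $\HX$ is separable, we may replace $\mathcal A$ by a sequence $f_1,f_2,\ldots$ dense in it. If $s\ge1$, each tuple $(f_1,\ldots,f_N)$ agrees with a $C^1$ map outside a set of arbitrarily small measure, and so is $p$-thin. Corollary \ref{cor:thin} gives the bound $p+1$. For $s<1$, that bound follows from the next assertion.

Now let $s\le3/2$. We may assume that the $f_j$ are bounded members of $H^s(\R^p)$. For $s=3/2$, use extension by higher-order reflection, which preserves boundedness. For $s<3/2$, replace an extension of $f_j$ by all the functions $\max\{-L\zeta,\min(f_j,L\zeta)\}$, $L=1,2,\ldots$, where $\zeta\ge0$ is a smooth cutoff equal to $1$ on $Q$. After rescaling, $|f_j|<1/2$. The maps $\theta_j=f_j\bmod1$ then generate $\G$.

Fix $N$ and put $f=(f_1,\ldots,f_N)$. For nonzero $\nu\in\Z^N$,
\[
|\nu|^{-1}|e_\nu(x)-e_\nu(y)|\le\min\{2/|\nu|,\ 2\pi|f(x)-f(y)|\}.
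\]
If $s<1$, dominated convergence gives
\[
|\nu|^{-2}\int_Q\int_Q\frac{|e_\nu(x)-e_\nu(y)|^2}{|x-y|^{p+2s}}\,dx\,dy\to0\quad\text{as }|\nu|\to\infty,
\]
so $\|e_\nu\|=o(|\nu|)$. If $1\le s\le3/2$, then (\ref{eq:composition}) with $g=2\pi\nu\cdot f$ gives (\ref{eq:growth}) with $t=s$. Theorem \ref{thm:upper} applies in each case.

2. The components of $\beta\trans x$ are $d$ bounded generators. Together with part 1, this shows that $m(s,d)$ bounded generators suffice. At least one generator is needed, which settles $s<1$.

Let $s\ge1$, and suppose $F\in H^s(\R^p)^m$ generates $\sigma(\beta\trans X)$, with $m<d$. Then $\beta\trans x=\Gamma(F(x))$ almost everywhere in $Q$, for some Borel map $\Gamma$. By Fubini's theorem, there is a translate $L$ of the column space of $\beta$ that meets $Q$, such that $F|_L\in H^s$ and the identity holds almost everywhere on $L\cap Q$. Since $x\mapsto\beta\trans x$ is injective on $L$, the map $F$ is essentially injective on $L\cap Q$. Theorem \ref{thm:lower}, with $n=d$, gives $s\le3/2$ and $m>2s$. Hence $m\ge3$, and $m\ge4$ if $s=3/2$.

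3. The generators found in part 2 are bounded, so this follows from Proposition \ref{prop:rank}.
\end{proof}

The space $H^s(Q)$ is an RKHS of continuous functions when $s>p/2$, and in that range $m(s,d)=d$ for every $d\le p$. Mat\'ern kernels therefore reproduce the linear structural dimension.

\subsection{Two further examples}

Having a reproducing kernel does not by itself prevent the collapse of dimension.

\begin{corollary}\label{cor:kernel}
Suppose Assumption \ref{as:density} holds, and let $\HX$ be the RKHS on $Q$ of the kernel $\exp(-\sum_{j=1}^p|x_j-y_j|^\gamma)$, where $0<\gamma\le2$. Then $\dim(\sigma(X);\HX)$ equals $1$ if $\gamma<1$, and equals $p$ if $\gamma\ge1$.
\end{corollary}

\begin{proof}
The space $\HX$ is the $p$th tensor power of the corresponding RKHS on $(0,1)$. For $\gamma<2$, the one-dimensional spectral density is a symmetric stable density, comparable to $(1+|\xi|)^{-1-\gamma}$. The factor space is therefore $H^{(1+\gamma)/2}(0,1)$. If $\gamma<1$, take $\theta_j=x_j$ for $j\le p$ and $\theta_j=0$ otherwise. Then $\|\exp(2\pi i\ell\theta_j)\|=O(|\ell|^{(1+\gamma)/2})$, and part 1 of Theorem \ref{thm:upper} applies.

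If $\gamma\ge1$, the factor space embeds in $H^1(0,1)$. Each member of $\HX$ is then an $H^1$ function of $x_j$ with values in the RKHS of the other variables, whose kernel is bounded. So for $F\in\HX^m$ there are functions $w_j\ge1$ in $L_2(0,1)$ with
\[
|F(x)-F(y)|\le\sum_{j=1}^p\Big|\int_{x_j}^{y_j}w_j(r)\,dr\Big|.
\]
The substitution $x_j\mapsto\int_0^{x_j}w_j$ preserves null sets in both directions and makes $F$ Lipschitz. By Theorem \ref{thm:lower}, $F$ cannot generate $\sigma(X)$ if $m<p$.

For $\gamma<2$, the coordinates are $p$ generators. For $\gamma=2$, the space contains $e^{-|x|^2}$ times every polynomial, and so is dense in $C^1(\overline Q)$. Some $F\in\HX^p$ then has derivative within $1/2$ of the identity in operator norm throughout $Q$, and such an $F$ is injective.
\end{proof}

Theorem \ref{thm:upper} also covers infinite-dimensional predictors. Let $X=(X_1,X_2,\ldots)$ be independent standard normal variables, for instance the standardized scores of a Gaussian process. The Malliavin space $\mathbb D^{1,2}$ is the completion of the polynomials in the norm given by $\|f\|^2=E[f(X)^2]+\sum_jE[(\partial_jf(X))^2]$.

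\begin{corollary}
For this predictor, $\dim(\sigma(X);\mathbb D^{1,2})=3$.
\end{corollary}

\begin{proof}
Let $\theta_j$ be the standard normal distribution function evaluated at $x_j$. The chain rule gives (\ref{eq:growth}) with $t=1$, so three generators suffice. Suppose two did. For almost every value of $(x_4,x_5,\ldots)$, they would form an essentially injective map $\R^3\to\R^2$ that is locally in $H^1$. After multiplication by a cutoff, this contradicts Theorem \ref{thm:lower}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined when the number of nonlinear sufficient predictors in a Sobolev space measures the dimension of a regression. In terms of the regression operator, the result can be stated as follows.
\begin{quote}
\emph{If $s>3/2$, a regression operator with values in $H^s$ has rank at least $d$ in every $d$-index model. If $s\le3/2$, the central $\sigma$-field can be all of $\sigma(X)$, in any dimension, while the rank is at most four. Rank at most three is attainable when $s<3/2$, and rank one when $s<1$.}
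\end{quote}
So the denseness and embedding conditions that let the regression operator characterize conditional independence do not make its rank a measure of dimension. Corollary \ref{cor:kernel} shows that this remains true for some standard kernels. These are population statements. The maps that recover $X$ from the generators are only shown to be measurable, and we make no claim about estimating them.

The values in (\ref{eq:main}) have three sources.
\begin{enumerate}
\item For $s<1$, the space contains enough functions with discrete distributions, and these can be merged into one.
\item For $s\ge1$, fewer than $d$ generators can exist only if their number $m$ exceeds $2s$. This is also the condition for the radial cavitation of $\R^m$ to lie in $H^s$.
\item Cavities of size $1/n$ whose shadows cover a cube have a total cost of order $n^{2s-3}$. Below $3/2$ this tends to zero, and at $3/2$ it can be made small by a dilation argument. Above $3/2$, a positive measure of level curves survives, which prevents injectivity.
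\end{enumerate}

Two questions are left open. We do not know whether the boundedness condition at $s=3/2$ can be removed from part 1 of Theorem \ref{thm:main}. Nor do we know whether the three or four generators can be chosen continuous.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt \parsep=0pt}
\item Alberti, G., B\"olcskei, H., De Lellis, C., Koliander, G. and Riegler, E. (2019). Lossless analog compression. \emph{IEEE Trans. Inform. Theory} 65, 7480--7513.
\item Ball, J. M. (1982). Discontinuous equilibrium solutions and cavitation in nonlinear elasticity. \emph{Philos. Trans. Roy. Soc. London A} 306, 557--611.
\item Bara\'nski, K., Gutman, Y. and \'Spiewak, A. (2020). A probabilistic Takens theorem. \emph{Nonlinearity} 33, 4940--4966.
\item Bourdaud, G. and Meyer, Y. (1991). Fonctions qui op\`erent sur les espaces de Sobolev. \emph{J. Funct. Anal.} 97, 351--360.
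\item Brezis, H. and Mironescu, P. (2001). Gagliardo--Nirenberg, composition and products in fractional Sobolev spaces. \emph{J. Evol. Equ.} 1, 387--404.
\item Evans, L. C. and Gariepy, R. F. (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.
\item Faraco, D., Mora-Corral, C. and Oliva, M. (2018). Sobolev homeomorphisms with gradients of low rank via laminates. \emph{Adv. Calc. Var.} 11, 111--138.
\item Federer, H. and Fleming, W. H. (1960). Normal and integral currents. \emph{Ann. of Math.} 72, 458--520.
\item Fukumizu, K., Bach, F. R. and Jordan, M. I. (2004). Dimensionality reduction for supervised learning with reproducing kernel Hilbert spaces. \emph{J. Mach. Learn. Res.} 5, 73--99.
\item Hardt, R. and Lin, F.-H. (1987). Mappings minimizing the $L^p$ norm of the gradient. \emph{Comm. Pure Appl. Math.} 40, 555--588.
\item Hencl, S. (2011). Sobolev homeomorphism with zero Jacobian almost everywhere. \emph{J. Math. Pures Appl.} 95, 444--458.
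\item Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114, 953--956.
\item Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: formulation and estimation. \emph{Ann. Statist.} 41, 221--249.
\item Li, B. (2018). \emph{Sufficient Dimension Reduction: Methods and Applications with R}. CRC Press.
\item Li, B., Jones, B. and Artemiou, A. (2025). On relative universality, regression operator, and conditional independence. arXiv preprint.
\item Li, B. and Song, J. (2017). Nonlinear sufficient dimension reduction for functional data. \emph{Ann. Statist.} 45, 1059--1095.
\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.
\item Liu, Z. and Mal\'y, J. (2016). A strictly convex Sobolev function with null Hessian minors. \emph{Calc. Var. Partial Differential Equations} 55, article 58.
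\item Maz'ya, V. and Shaposhnikova, T. (2002). An elementary proof of the Brezis and Mironescu theorem on the composition operator in fractional Sobolev spaces. \emph{J. Evol. Equ.} 2, 113--125.
\item Park, W. and Schikorra, A. (2024). Obstacles for Sobolev-homeomorphisms with low rank -- pointwise a.e.\ vs distributional Jacobians. arXiv:2407.03853.
\item Runst, T. and Sickel, W. (1996). \emph{Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations}. De Gruyter.
\item Swanson, D. (2002). Pointwise inequalities and approximation in fractional Sobolev spaces. \emph{Studia Math.} 149, 147--174.
\end{list}

\end{document}
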